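# Beyond the Square-Root Rate: Sharp Approximation Errors for Nyström-Based Kernel Machines with Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström method speeds up a kernel machine by replacing its Gram matrix $K$ with a matrix $\widetilde K$ built from $m$ landmarks. Let $\mu=\|K-\widetilde K\|_2/n$. For the kernel support vector machine, Li, Liu and Zhang bounded the error of the resulting solution by a multiple of $\mu^{1/4}$, and Lacotte and Pilanci obtained $\mu^{1/2}$, which gives the rate $m^{-1/2}$. We prove a bound for all convex Lipschitz losses that contains the square-root bound and improves on it when few training points lie near the margin. When the margins have bounded density, it gives $\mu^{2/3}$, and hence $m^{-2/3}$ for uniform sampling. We then propose a margin-based sampling strategy that attains $m^{-1}$. Both rates in $m$ hold up to logarithmic factors, need no eigenvalue decay, and are matched by lower bounds. They are achieved by Gram matrix substitution, while low-rank linearization can be limited to $m^{-1/2}$ whichever training points serve as landmarks. This proves a worst-case form of a conjecture of Li, Liu and Zhang.

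## I. Introduction

Kernel machines turn nonlinear learning into convex optimization in a Hilbert space [1], but their $n\times n$ Gram matrix is too expensive for large datasets. The Nyström method [2] computes only $m\ll n$ of its columns. Two predictors can then be formed. The low-rank linearization approach (LLA) [3], [4] searches within the span of the landmarks. The Gram matrix substitution approach (GSA) [2] learns coefficients from the approximate matrix and attaches them to the original training points.

Li, Liu and Zhang [5] placed both approaches in one geometric framework. Their general error bound for LLA contains the unknown distance between the exact and approximate coefficients. Appealing to Cortes et al. [6], they derived the rate $\mu^{1/4}$ for the kernel support vector machine (KSVM). They also conjectured that GSA can be more accurate than LLA.

The strongest general result we know is due to Lacotte and Pilanci [7], who build on the dual recovery of Zhang et al. [8]. Their first-order estimator is GSA with dual coefficients. For smooth losses they show that it improves on LLA once $\mu$ is small. For nonsmooth Lipschitz losses they obtain an error of order $\sqrt\mu/\lambda$, where $\lambda$ is the regularization parameter [7, Theorem 8]. That bound is stated with a singular value restricted to a tangent cone. For KSVM the cone contains an orthant, so the restriction gains at most a factor $\sqrt2$.

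Other studies use different assumptions or criteria. Yang et al. [9] assume a sparse dual solution and a restricted eigenvalue condition. Li et al. [10] and Al et al. [11] choose landmarks with the help of a preliminary classifier. Della Vecchia et al. [12] bound the excess risk of LLA for Lipschitz losses, and their computational savings rely on eigenvalue decay. This leaves the question of whether the square-root rate is the true limit for nonsmooth losses.

In this paper, we show that the answer depends on how many training predictions lie near the kink of the loss. Shalev-Shwartz and Zhang [13, Section 5] used the same count to analyze dual coordinate ascent. Our contributions are as follows.

- We prove an error bound for GSA that holds for every dataset and every positive semidefinite $\widetilde K$. If a fraction $O(\tau^\theta)$ of the predictions lies within $\tau$ of the kink, the exponent of $\mu$ rises from $1/2$ to $(1+\theta)/(2+\theta)$.
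- We propose a sampling strategy with error $\widetilde O(m^{-1/(2-\theta)})$. It does not need to know $\theta$.
- We prove that the first exponent is optimal for every $\theta\in(0,1]$, and that the second is optimal for $\theta=1$. Without a condition on the margins, the exponent $1/2$ of $\mu$ cannot be improved.

Section II gives the background. Section III presents the upper bounds and the sampling strategy, Section IV the lower bounds, and Section V concludes. Longer proofs are in the appendices.

## II. Background

### A. Notation

Let $x_1,\dots,x_n$ be the mapped training points in a real Hilbert space $\mathcal H$, with labels $y_i$ and Gram matrix $K$. We write $X\alpha=\sum_i\alpha_ix_i$, $\mathbb E_n v_i=\frac1n\sum_i v_i$ and $(t)_+=\max\{t,0\}$. The notation $\widetilde O$ hides logarithmic factors in $n$ and $m$.

### B. Kernel Machines

For convex losses $\ell_i=\mathcal L(\cdot,y_i):\mathbb R\to\mathbb R$ and $\lambda>0$, let
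$$f^*=\arg\min_{f\in\mathcal H}\ \mathbb E_n\,\ell_i(\langle f,x_i\rangle)+\frac\lambda2\|f\|^2,\qquad z_i=\langle f^*,x_i\rangle. \tag{1}$$
Optimality is equivalent to the existence of multipliers $a\in\mathbb R^n$ with
$$f^*=\frac{Xa}{n\lambda},\qquad -a_i\in\partial\ell_i(z_i). \tag{2}$$

**Definition 1.** The loss is *normalized* if, for each $i$, all subgradients of $\ell_i$ lie in an interval of length one containing zero. It is *hinge-type* if, in addition, $|y_i|\le1$ and $\ell_i$ is affine on each side of $y_i$, with slopes differing by one.

Every convex Lipschitz loss can be normalized by rescaling the objective. The KSVM loss $(1-y_iz)_+$ with $y_i=\pm1$ is hinge-type. So is the pinball loss of kernel quantile regression with $|y_i|\le1$.

### C. Nyström Method

Let $\mathcal S$ be a subspace of the span of the landmarks, with orthogonal projector $P$, and let $P^\perp=I-P$. The standard Nyström method takes the whole span, and we use it whenever landmarks are sampled. The Nyström approximation $\widetilde K$ is the Gram matrix of the points $Px_i$. Then $K-\widetilde K$ is the Gram matrix of the points $P^\perp x_i$, so
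$$\mu:=\frac{\|K-\widetilde K\|_2}{n}=\sup_{v\perp\mathcal S,\ \|v\|\le1}\mathbb E_n\langle v,x_i\rangle^2. \tag{3}$$

The next lemma is a weighted form of a known projection bound [4].

**Lemma 1.** *Suppose $\|x_i\|\le1$. Draw $b$ indices independently from a distribution $q$, and let $\eta=\min\{1,16\log(n/\delta)/b\}$. With probability at least $1-\delta$, every $v$ orthogonal to the drawn points satisfies $\sum_iq_i\langle v,x_i\rangle^2\le\eta\|v\|^2$.*

In particular, $m$ uniform landmarks give $\mu=\widetilde O(1/m)$.

### D. GSA and LLA

Let $\widetilde K=G^TG$ be any positive semidefinite matrix, and keep the notation $\mu=\|K-\widetilde K\|_2/n$. Solving (1) with the columns of $G$ as data gives a weight vector $\hat w$, predictions $\hat z$ and multipliers $\hat a$ such that
$$\hat\alpha=\frac{\hat a}{n\lambda},\qquad \hat w=G\hat\alpha,\qquad \hat z=\widetilde K\hat\alpha,\qquad -\hat a_i\in\partial\ell_i(\hat z_i). \tag{4}$$
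We set
$$f^{\rm GSA}=X\hat\alpha,\qquad \mathcal E=\|f^{\rm GSA}-f^*\|.$$
For a Nyström approximation, $f^{\rm LLA}=Pf^{\rm GSA}$ minimizes (1) over $\mathcal S$, and $\hat z_i=\langle f^{\rm LLA},x_i\rangle$.

A dual linear solver returns $\hat a$ directly, and our results hold for every $\hat a$ satisfying (4). The implementation in [5] uses the coefficients $G^\dagger\hat w$ instead, and the distinction matters. If $\mathcal S$ is spanned by principal directions of the data, then $XG^\dagger\hat w=f^{\rm LLA}$, so that choice gains nothing over LLA.

## III. Proposed Approach

### A. Motivation and Modeling

As in [7], [8], we compare the two optimality conditions. We keep the term that monotonicity would allow us to discard.

**Lemma 2.** *Let $d=\hat a-a$ and $r=(K-\widetilde K)\hat\alpha$. Then*
$$\lambda\mathcal E^2=\mathbb E_n\big[d_ir_i-|d_i|\,|\hat z_i-z_i|\big]. \tag{5}$$

*Proof.* We have $\lambda(f^{\rm GSA}-f^*)=\mathbb E_n d_ix_i$ and
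$$\langle f^{\rm GSA}-f^*,x_i\rangle=r_i+\hat z_i-z_i. \tag{6}$$
Hence $\lambda\mathcal E^2=\mathbb E_n d_i(r_i+\hat z_i-z_i)$. Monotonicity of $\partial\ell_i$ gives $d_i(\hat z_i-z_i)\le0$. □

A first consequence removes the unknown coefficient distance from [5, Proposition 3].

**Proposition 1.** *For every convex loss and every Nyström approximation,*
$$\|f^{\rm LLA}-f^*\|^2+\|f^{\rm GSA}-f^*\|^2\le\|f^{\rm GSA}-f^{\rm LLA}\|^2=\hat\alpha^T(K-\widetilde K)\hat\alpha.$$
*For a normalized loss, the right side is at most $\mu/\lambda^2$.*

*Proof.* The inequality follows from
$$\lambda\langle f^{\rm GSA}-f^*,f^{\rm LLA}-f^*\rangle=\mathbb E_n d_i(\hat z_i-z_i)\le0.$$
The equality holds because $f^{\rm GSA}-f^{\rm LLA}=P^\perp X\hat\alpha$. For a normalized loss, $\|\hat\alpha\|^2\le1/(n\lambda^2)$. □

Geometrically, $f^*$ lies in the ball whose diameter joins the two approximate solutions. Similar balls appear in sensitivity analysis [14], and the rate $\sqrt\mu/\lambda$ is that of [7]. To go further, we use the negative term in (5). A multiplier of KSVM changes only when its prediction reaches the kink, and for a point far from the kink this makes the negative term large.

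### B. Approximation Error Beyond the Square Root

**Definition 2.** The *margin profile* of the exact solution is
$$\omega(\tau)=\mathbb E_n\,\omega_i(\tau),\qquad \omega_i(\tau)=\max\partial\ell_i(z_i+\tau)-\min\partial\ell_i(z_i-\tau).$$
For $\theta\in(0,1]$, $c\ge1$ and $\tau_0\ge0$, *condition* $\mathrm M(\theta,c,\tau_0)$ means that $\omega(\tau)\le c\tau^\theta$ for all positive $\tau\ge\tau_0$.

For a hinge-type loss, $\omega(\tau)$ is the fraction of points whose *gap* $g_i=|z_i-y_i|$ is at most $\tau$. The threshold $\tau_0$ allows some support vectors to lie exactly on the margin. Our first main result is the following.

**Proposition 2.** *For every normalized loss, every positive semidefinite $\widetilde K$ and every $\tau>0$,*
$$\|f^{\rm GSA}-f^*\|^2\le\frac{\mu}{\lambda^2}\sqrt{\omega(\tau)}+\frac{\mu^2}{4\lambda^3\tau}. \tag{7}$$
*Under $\mathrm M(\theta,c,\tau_0)$, with $\gamma=\frac{1+\theta}{2+\theta}$,*
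$$\|f^{\rm GSA}-f^*\|^2\le\frac{5c^{1/(2+\theta)}}{4\lambda}\Big(\frac\mu\lambda\Big)^{2\gamma}+\frac{\mu}{\lambda^2}\sqrt{c\tau_0^\theta}. \tag{8}$$

Since $\omega\le1$, letting $\tau\to\infty$ in (7) recovers the square-root bound. For $\theta=1$, the error is $O(\mu^{2/3})$ as long as $\tau_0=O(\mu^{2/3})$. Uniform sampling then gives $\widetilde O(m^{-2/3})$. The proposition is deterministic, so it also applies to random features and benefits from any sharper estimate of $\mu$.

When $\|x_i\|\le1$, (6) shows that the root mean square of $\hat z_i-z_i$ is at most $\mathcal E+\mu/\lambda$. Thus the training predictions of LLA inherit the faster rate, although its error in $\mathcal H$ need not.

### C. Margin-Based Sampling of Landmarks

Equation (5) suggests that $\widetilde K$ should be most accurate at points with small gaps. The gaps are unknown, so Algorithm 1 estimates them at successively finer scales. Its weights have the form used in iteratively reweighted least squares [15].

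> **Algorithm 1: GSA with margin-based sampling**
>
> **Input:** training data, a hinge-type loss, $\lambda$, and a batch size $b\ge2$. Set $T=\lceil\log_2b\rceil$ and $\sigma_k=2^{-k}/\lambda$.
>
> 1. Draw $b$ landmarks independently and uniformly. Let $\mathcal S_0$ be their span.
> 2. For $k=0,\dots,T-1$:
>    - Run LLA on $\mathcal S_k$ to obtain the predictions $\hat z$.
>    - Draw $b$ landmarks independently with probabilities $q_i\propto1/(|\hat z_i-y_i|+2\sigma_k)$.
>    - Let $\mathcal S_{k+1}$ be the span of all landmarks drawn so far.
> 3. Compute multipliers $\hat a$ for the subspace $\mathcal S_T$.
>
> **Output:** $f^{\rm GSA}=X\hat a/(n\lambda)$.

Training uses $m\le b(T+1)$ landmarks, at most $nm$ kernel evaluations, and $T+1$ calls to a linear solver. As always for GSA, one prediction takes up to $n$ kernel evaluations.

Our second main result needs no margin condition. It is expressed through a soft count of the points near the kink,
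$$N(\sigma)=\mathbb E_n\frac{\sigma}{g_i+\sigma}\le1.$$

**Proposition 3.** *Suppose the loss is hinge-type, $\|x_i\|\le1$ and $\lambda\le1$. Let $\eta=\min\{1,16\log(n(T+1)/\delta)/b\}$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies $\|f^{\rm GSA}-f^*\|\le\sigma$ for every $\sigma>0$ such that*
$$\lambda^2\sigma^2\ge20\,\eta\,N(\sigma). \tag{9}$$

**Corollary 1.** *If $\mathrm M(\theta,c,\tau_0)$ also holds, then with the same probability*
$$\mathcal E\le\max\Big\{\tau_0,\ \frac{20c\,\eta}{\lambda^2}\log\frac e\eta\Big\}\quad\text{for }\theta=1,$$
$$\mathcal E\le\max\Big\{\tau_0,\ \Big(\frac{20c\,\eta}{(1-\theta)\lambda^2}\Big)^{1/(2-\theta)}\Big\}\quad\text{for }\theta<1.$$

Since $\eta=\widetilde O(1/m)$, the rate for $\theta=1$ is $\widetilde O(1/m)$, down to the level $\tau_0$.

### D. Sufficient Conditions for the Faster Rates

For random training data, the margin condition follows from its population counterpart.

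**Proposition 4.** *Let $\mathcal H$ be separable and $\lambda\le1$. Let $(x_i,y_i)$ be independent copies of $(x,y)$, where $\|x\|\le1$ and $|y|\le1$. For the hinge or pinball loss, let $f_\lambda$ minimize the population version of (1). Suppose that, for some $c\ge1$ and $\theta\in(0,1]$,*
$$\Pr\big(|\langle f_\lambda,x\rangle-y|\le\tau\big)\le c\tau^\theta\quad\text{for all }\tau>0. \tag{10}$$
*Put $\tau_0=(1+\sqrt{2\log(2/\delta)})/(\lambda\sqrt n)$. With probability at least $1-\delta$, we have $\|f^*-f_\lambda\|\le\tau_0$ and $\mathrm M(\theta,3c,\tau_0)$ holds.*

For KSVM, (10) holds with $\theta=1$ if $y\langle f_\lambda,x\rangle$ has a bounded density. For quantile regression, it holds with $\theta=1$ for every kernel and every $\lambda$ if the conditional density of $y$ given $x$ is uniformly bounded.

**Corollary 2.** *In Proposition 4, let $\theta=1$ and fix $\lambda$, $c$ and $\delta$. With probability at least $1-2\delta$, GSA is within $O(n^{-1/2})$ of both $f^*$ and $f_\lambda$ when it uses either $O(n^{3/4}\log n)$ uniform landmarks or $O(\sqrt n\log^3n)$ landmarks chosen by Algorithm 1.*

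Without eigenvalue decay, the square-root bound needs $m$ of order $n$ to guarantee this accuracy.

## IV. Optimality of the Rates

The examples below are KSVM instances with $\|x_i\|\le2$ and $\lambda\in\{1/4,1/16\}$. Halving the points and dividing $\lambda$ by four brings them into the unit ball. This preserves predictions and multipliers, doubles the errors, and divides $\mu$ by four.

**Proposition 5.** *Fix $\theta\in(0,1]$ and let $\gamma=\frac{1+\theta}{2+\theta}$.*

*(a) For arbitrarily small $\mu>0$, there are two datasets satisfying $\mathrm M(\theta,4,0)$ that share their labels, their landmark columns of $K$ and their value of $\mu$, such that every $\alpha\in\mathbb R^n$ has*
$$\|X\alpha-f^*\|\ge\mu^\gamma/3$$
*on at least one of them. Without the margin condition, the same holds with $\sqrt\mu/5$ on the right.*

*(b) There is $c_\theta>0$ with the following property. For every large $m$, some dataset of size $O(m^2)$ satisfies $\mathrm M(\theta,4,0)$ and has $\mathcal E\ge c_\theta m^{-\gamma}$ with probability at least $3/4$ when $m$ landmarks are drawn independently, either uniformly or by ridge leverage scores with any ridge parameter.*

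*(c) For every $n\ge4096$, there is a dataset satisfying $\mathrm M(1,2,89/n)$ such that, for every choice of $m\ge1$ training points as landmarks,*
$$\|f^{\rm LLA}-f^*\|\ge\frac1{\sqrt m}\ \text{ if }n\ge4096m,\qquad \|f^{\rm GSA}-f^*\|\ge\frac1{3m}\ \text{ if }n\ge4096m^2.$$

By (a), no rule that computes coefficients from the labels and the landmark columns can improve the exponent in Proposition 2. For $\theta=1$ and fixed $\lambda$, the results determine the following worst-case rates, up to logarithmic factors and above the accuracy floor set by $\tau_0$.

| Approach | Landmarks | Upper bound | Lower bound |
|---|---|---|---|
| LLA | best choice of training points | $m^{-1/2}$ (Prop. 1) | $m^{-1/2}$ (Prop. 5c) |
| GSA | uniform | $m^{-2/3}$ (Prop. 2) | $m^{-2/3}$ (Prop. 5b) |
| GSA | best choice of training points | $m^{-1}$ (Cor. 1) | $m^{-1}$ (Prop. 5c) |

The advantage of GSA conjectured in [5] is therefore polynomial in $m$ on this class. It does not hold on every instance. Take two orthonormal points with labels $+1$, the landmark $x_1$, and $\lambda<1/4$. Then $f^*=x_1+x_2$, $f^{\rm LLA}=x_1$ and $f^{\rm GSA}=x_1+x_2/(2\lambda)$, so LLA is closer.

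## V. Conclusion

For nonsmooth losses, the square-root rate is the worst case over all datasets, but it can be improved when few predictions lie near the kink. When the margins have bounded density, GSA has the sharp rate $m^{-2/3}$ under uniform sampling. Margin-based sampling raises this to $m^{-1}$, which no choice of training points as landmarks can improve in the worst case.

Our optimality claims concern the exponents of $\mu$ and $m$ at fixed $\lambda$. We have not determined the best dependence on $\lambda$, or whether the exponent $1/(2-\theta)$ of Algorithm 1 is optimal for $\theta<1$.

## Appendix A: Proof of Lemma 1

If $\eta=1$, the claim follows from the Cauchy–Schwarz inequality. Otherwise, work in the span of the data, whose dimension is at most $n$. It suffices to treat $v$ in this span. Let $i_1,\dots,i_b$ be the drawn indices, and put
$$\Sigma=\sum_iq_ix_ix_i^T,\qquad W=(\Sigma+\eta I)^{-1/2},\qquad Y_j=W(x_{i_j}x_{i_j}^T+\eta I)W.$$
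Then $\mathbb EY_j=I$ and $0\preceq Y_j\preceq(2/\eta)I$.

The matrix Chernoff inequality [16, Theorem 1.1] implies that independent matrices of dimension at most $n$, with mean $I$ and $0\preceq Y_j\preceq RI$, satisfy
$$\Pr\Big(\lambda_{\min}\Big(\sum_{j=1}^bY_j\Big)\le \frac b2\Big)\le ne^{-b/(8R)}.$$
For $R=2/\eta$, the right side equals $\delta$. Outside this event,
$$\frac1b\sum_jx_{i_j}x_{i_j}^T+\eta I\succeq\frac12(\Sigma+\eta I).$$
Evaluating both sides at $v$ gives $v^T\Sigma v\le\eta\|v\|^2$. □

## Appendix B: Proof of Proposition 2

We split (5) at a threshold, as in the comparison inequalities of Audibert and Tsybakov [17]. Put $\rho=\mu/\lambda$. Normalization gives $|d_i|\le1$ and $|\hat a_i|\le1$, so $\mathbb E_nr_i^2\le\rho^2$.

If $|\hat z_i-z_i|\le\tau$, then $d_i^2\le|d_i|\le\omega_i(\tau)$. By Cauchy–Schwarz, these indices contribute at most $\rho\sqrt{\omega(\tau)}$ to (5). Every other index satisfies
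$$d_ir_i-|d_i|\,|\hat z_i-z_i|\le(|r_i|-\tau)_+\le\frac{r_i^2}{4\tau}.$$
Therefore $\lambda\mathcal E^2\le\rho\sqrt{\omega(\tau)}+\rho^2/(4\tau)$, which is (7).

For (8), we may assume $\mu>0$. Let $\tau_1=(\rho^2/c)^{1/(2+\theta)}$, so that
$$\rho\sqrt{c\tau_1^\theta}=\rho^2/\tau_1=c^{1/(2+\theta)}\rho^{2\gamma}.$$
Taking $\tau=\max\{\tau_0,\tau_1\}$ in (7) proves (8). □

## Appendix C: Proofs of Proposition 3 and Corollary 1

Apply Lemma 1 to each of the $T+1$ batches, conditionally on the earlier ones, with failure probability $\delta/(T+1)$. We work on the event that all its conclusions hold. By (3), the uniform batch ensures $\mu\le\eta$ for every $\mathcal S_k$. In this appendix, $\rho=\eta/\lambda$.

*Step 1: admissible scales.* Call $\sigma$ admissible if it satisfies (9). Since $N(\sigma)/\sigma^2$ is decreasing, any number above an admissible one is admissible.

By (2), $\|f^*\|\le1/\lambda$, so $g_i\le2/\lambda$. Hence
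$$N(\sigma)\ge\lambda\sigma/3\qquad\text{for }\sigma\le1/\lambda. \tag{11}$$
By (9) and (11), every admissible $\sigma\le1/\lambda$ exceeds $6\rho$. Since $\sigma_T\le1/(\lambda b)\le\rho$, the scale $\sigma_T$ is not admissible.

*Step 2: a potential that controls the error.* Define
$$\Psi_k=\sup\Big\{\mathbb E_n\big(|\langle v,x_i\rangle|-g_i/2\big)_+:\ v\perp\mathcal S_k,\ \|v\|^2\le\eta/\lambda^2\Big\}.$$
The subspaces are nested, so $\Psi_k$ is nonincreasing. By (3) and Cauchy–Schwarz,
$$\Psi_0\le\eta/\lambda\le\lambda\sigma_0^2. \tag{12}$$

Consider any solution of (4) on $\mathcal S_k$, and let $\mathcal E_k$ be its GSA error. By Proposition 1, $v=f^{\rm GSA}-f^{\rm LLA}$ is allowed in the supremum, and $r_i=\langle v,x_i\rangle$. If $d_i\ne0$, then $y_i$ lies in the closed interval between $z_i$ and $\hat z_i$, so $|\hat z_i-z_i|\ge g_i$. Lemma 2 now gives
$$\lambda\mathcal E_k^2\le\mathbb E_n(|r_i|-g_i)_+\le\Psi_k. \tag{13}$$

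In the next two steps we assume that $\sigma=\sigma_k$ is admissible and $\Psi_k\le\lambda\sigma^2$, and we prove $\Psi_{k+1}\le\lambda\sigma_{k+1}^2$. Write $N=N(\sigma)$.

*Step 3: the sampling weights.* Let $\xi_i=(|r_i|-g_i/2)_+$. By the assumption and (11),
$$\mathbb E_n\xi_i\le\lambda\sigma^2\le3\sigma N. \tag{14}$$
Equations (6) and (13) give $|\hat z_i-z_i|\le\sigma+g_i/2+\xi_i$. Thus $h_i=|\hat z_i-y_i|+2\sigma$ satisfies
$$g_i/2+\sigma-\xi_i\le h_i\le3g_i/2+3\sigma+\xi_i. \tag{15}$$
The left inequality says $g_i+2\sigma\le2(h_i+\xi_i)$. Dividing by $h_i(g_i+2\sigma)$ and using $h_i\ge2\sigma$, we obtain
$$\frac1{h_i}\le\frac2{g_i+\sigma}+\frac{\xi_i}{2\sigma^2}.$$
With (14), this yields $Z:=\mathbb E_nh_i^{-1}\le4N/\sigma$.

*Step 4: contraction.* Let $v$ be allowed in the definition of $\Psi_{k+1}$, and put $p_i=|\langle v,x_i\rangle|$. The new batch is drawn from $q_i=1/(nZh_i)$, so Lemma 1 gives
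$$\mathbb E_n\frac{p_i^2}{h_i}\le Z\eta\|v\|^2\le\frac{4N\rho^2}{\sigma}. \tag{16}$$
Set $\kappa=\rho/(2\sigma)$, which is at most $1/12$ by Step 1. Then $g_i/2\ge6\kappa g_i$, and (15) gives
$$\kappa h_i-g_i/2\le3\kappa(\sigma-g_i)+\kappa\xi_i\le\frac{3\kappa\sigma^2}{g_i+\sigma}+\kappa\xi_i.$$
Since $p_i\le\kappa h_i+p_i^2/(4\kappa h_i)$, it follows that
$$(p_i-g_i/2)_+\le\frac{3\kappa\sigma^2}{g_i+\sigma}+\kappa\xi_i+\frac{p_i^2}{4\kappa h_i}.$$
Averaging over $i$ and applying (14), (16) and (9),
$$\Psi_{k+1}\le6\kappa\sigma N+\frac{N\rho^2}{\kappa\sigma}=5\rho N\le\frac{\lambda\sigma^2}{4}=\lambda\sigma_{k+1}^2.$$

*Step 5: conclusion.* Let $k\le T$ be the first index for which $\sigma_k$ is not admissible. Induction from (12) gives $\Psi_T\le\Psi_k\le\lambda\sigma_k^2$. By (13), $\mathcal E_T\le\sigma_k$, and $\sigma_k$ is smaller than every admissible number. □

*Proof of Corollary 1.* For positive $\sigma\ge\tau_0$, monotonicity of $\omega$ gives
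$$N(\sigma)=\int_0^\infty\frac{\sigma\,\omega(\tau)}{(\tau+\sigma)^2}\,d\tau\le\sigma\int_\sigma^\infty\frac{\min\{1,cs^\theta\}}{s^2}\,ds.$$
The right side is at most $c\sigma^\theta/(1-\theta)$ for $\theta<1$, and at most $c\sigma\big(1+(\log\frac1{c\sigma})_+\big)$ for $\theta=1$. Each of the two stated values therefore satisfies (9). For $\theta=1$, we use that the stated value has $c\sigma\ge\eta$. □

## Appendix D: Proofs of Proposition 4 and Corollary 2

The bound on $\|f^*-f_\lambda\|$ is a standard stability estimate. By the general representer theorem [1, Chapter 5], there is a measurable $a^\circ(x,y)\in-\partial\mathcal L(\langle f_\lambda,x\rangle,y)$ with $\lambda f_\lambda=\mathbb E[a^\circ x]$. Let $a_i^\circ=a^\circ(x_i,y_i)$ and $\zeta=\mathbb E_na_i^\circ x_i-\mathbb E[a^\circ x]$. Then
$$\lambda(f^*-f_\lambda)=\mathbb E_n(a_i-a_i^\circ)x_i+\zeta.$$
By monotonicity, the first term on the right has nonpositive inner product with $f^*-f_\lambda$. Hence $\lambda\|f^*-f_\lambda\|\le\|\zeta\|$.

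Put $t=\sqrt{2\log(2/\delta)/n}$. We have $\mathbb E\|\zeta\|\le n^{-1/2}$, and changing one sample changes $\|\zeta\|$ by at most $2/n$. McDiarmid's inequality gives $\|\zeta\|\le n^{-1/2}+t=\lambda\tau_0$, except with probability $e^{-nt^2/2}=\delta/2$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [18], the empirical distribution function of $|\langle f_\lambda,x_i\rangle-y_i|$ is uniformly within $t$ of the true one, except with probability $2e^{-2nt^2}\le\delta/2$. On both events, for $\tau_0\le\tau\le1$,
$$\omega(\tau)\le c(\tau+\tau_0)^\theta+t\le3c\tau^\theta,$$
because $t\le\tau_0\le\tau^\theta$. For $\tau>1$ the condition is trivial. □

For Corollary 2, note that $\tau_0=O(n^{-1/2})$. With $\lceil n^{3/4}\log n\rceil$ uniform landmarks, $\mu=O(n^{-3/4})$, so both terms in (8) are $O(1/n)$. For Algorithm 1, take $b=\lceil\sqrt n\log^2n\rceil$ in Corollary 1. □

## Appendix E: Proof of Proposition 5

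All labels are $+1$. Both classes can be represented by replacing any $(x_i,1)$ with $(-x_i,-1)$, which leaves the objective unchanged. A multiplier lies in $[0,1]$, equals $1$ if its prediction is below $1$, and equals $0$ if its prediction is above $1$.

Let $u_0,u_1,u_2,\nu_1,\dots,\nu_n$ be orthonormal, and let $U=\operatorname{span}(u_0,u_1,u_2)$. Parts (b) and (c) use points $x_i=\bar x_i+\nu_i$ with $\bar x_i\in U$. Let $J$ be the set of landmark indices, let $\mathcal S$ be the span of the landmarks, and put $M=\sum_{j\in J}\bar x_j\bar x_j^T$. Then $\nu_i\perp\mathcal S$ for $i\notin J$. For $u\in U$,
$$\|P^\perp u\|^2=\min_{\alpha\in\mathbb R^J}\Big\|u-\sum_{j\in J}\alpha_j\bar x_j\Big\|^2+\|\alpha\|^2=u^T(I+M)^{-1}u. \tag{17}$$

### Part (a)

Let $0<t\le p\le1/64$ with $p$ rational, and set
$$h=\sqrt{t/p},\qquad s=t^{1/2}p^{-1/4},\qquad\beta=3s\sqrt p,\qquad w=\tfrac12-2p.$$
Then $s\le h\le1$, $w\ge1/4$, $ph^2=t$, $s\beta=3t$ and $ps^2=t\sqrt p$. Take $\lambda=1/4$. For each $\epsilon\in\{+1,-1\}$, form a dataset from five groups of repeated points.

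| Group | Point | Fraction of the data |
|---|---|---|
| $A_\pm$ | $(u_0\pm u_1)/2$ | $1/4$ each |
| $B_\pm$ | $u_0\pm(hu_1+su_2)$ | $p$ each |
| $C$ | $(-pu_0+\epsilon\beta u_2)/w$ | $w$ |

All squared norms are at most $3$. Set $a_i=0$ on $B_\epsilon$ and $a_i=1$ elsewhere. Then
$$\frac{Xa}{n\lambda}=u_0+4\epsilon\big(-ph\,u_1+(\beta-ps)u_2\big). \tag{18}$$
The predictions of this vector are:

- $1\pm4\epsilon t(2-\sqrt p)$ on $B_\pm$;
- at most $1/2+2ph<0.6$ on $A_\pm$;
- at most $16\beta^2=144t\sqrt p<0.6$ on $C$.

Hence (2) holds, and (18) is $f^*$.

The gaps are at least $4t$ on $B_\pm$ and at least $0.4$ elsewhere. In particular,
$$\omega(\tau)=0\ \text{ for }\tau<t,\qquad\omega(\tau)\le2p\ \text{ for }\tau\le1/4. \tag{19}$$
When $t=p^{1/\theta}$, (19) and $\omega\le1$ imply $\mathrm M(\theta,4,0)$.

Choose one landmark from each of $A_+$ and $A_-$, so that $\mathcal S=\operatorname{span}(u_0,u_1)$. The landmark columns of $K$ do not depend on $\epsilon$, and neither does
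$$\mu=2ps^2+\beta^2/w\le38\,t\sqrt p. \tag{20}$$
For any fixed $\alpha$, the coordinate $\langle X\alpha,u_1\rangle$ is the same in both datasets, while $\langle f^*,u_1\rangle=-4\epsilon ph$. On one dataset the error is therefore at least $4ph=4\sqrt{pt}$.

If $t=p^{1/\theta}$, then $\sqrt{pt}=(t\sqrt p)^\gamma$, and the error is at least $4(\mu/38)^\gamma\ge\mu^\gamma/3$. Letting $p\to0$ makes $\mu$ arbitrarily small. If instead $p=1/64$ and $t\to0$, the error is at least $\sqrt t/2\ge\sqrt\mu/5$. □

### Part (b)

Let $p=1/k$ and $t=p^{1/\theta}$, where $k$ is the smallest integer with $mt\sqrt p\le10^{-5}$. Let $n$ be the smallest multiple of $4k$ that is at least $m^2$. As $m\to\infty$, we have $t\sqrt p\asymp1/m$ and $p\to0$. Hence $1/m$, $m/n$ and $n^{-1/2}$ are all $o(t)$.

Let $\bar x_i$ and $\bar f$ be the data and solution of part (a) for $\epsilon=1$, and put $x_i=\bar x_i+\nu_i$. With the same multipliers, each prediction moves by at most $4/n\le t$. The multipliers thus remain optimal, (19) still holds, and
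$$f^*=\bar f+\frac4n\sum_ia_i\nu_i,\qquad\|f^*-\bar f\|\le4/\sqrt n.$$

*The landmarks.* Since $K\succeq I$ and $K_{ii}\le4$, for any ridge parameter $\lambda'$ the leverage scores $(K(K+\lambda'I)^{-1})_{ii}$ lie between $1/(1+\lambda')$ and $4/(1+\lambda')$. Both sampling rules therefore have probabilities in $[1/(4n),4/n]$.

Separate the coordinates $u_0,u_1$ from $u_2$, and write
$$I+M=\begin{pmatrix}Q&v\\v^T&1+M_{22}\end{pmatrix}.$$
Each draw falls in $A_+$ with probability at least $1/16$, and likewise for $A_-$. The expected number of coinciding pairs of draws is at most $2$. With probability $1-o(1)$, each of these two groups thus contains at least $m/20$ distinct landmarks, and then $Q\succeq(m/40)I$.

By (20), $\mathbb EM_{22}\le152\,mt\sqrt p$. From the table, $\mathbb E\|v\|=O(mps)$. By Markov's inequality, for large $m$ the bounds
$$\|Q^{-1}\|=O(1/m),\qquad\|Q^{-1}v\|=O(ps),\qquad M_{22}\le1/11$$
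hold together with probability at least $3/4$. We work on this event.

The Schur complement $S=1+M_{22}-v^TQ^{-1}v$ lies in $[1,12/11]$. Put $\Delta=hu_1+su_2$. Polarizing (17) and inverting by blocks gives
$$\langle\bar f,P^\perp\Delta\rangle=O(1/m)+\frac{(4\beta+O(ps))(s+O(ps))}{S}\ge11t-o(t). \tag{21}$$

*The error.* Suppose that $\mathcal E\le ph$. We have $\langle\bar f,\Delta\rangle\le8t$ and $\|\Delta\|\le\sqrt2h$. For non-landmarks $i\in B_+$ and $j\in B_-$, (21) gives
$$\frac{\hat z_i-\hat z_j}2=\langle f^{\rm GSA},P\Delta\rangle\le8t-11t+o(t)+\sqrt2h\Big(ph+\frac4{\sqrt n}\Big)=(\sqrt2-3+o(1))\,t<0.$$
Hence $\hat a_i\ge\hat a_j$. For a non-landmark $i\in A_\pm$,
$$\hat z_i\le\|f^{\rm GSA}\|\,\|\bar x_i\|=(1+o(1))/\sqrt2<1,$$
so $\hat a_i=1$.

Pair the points of $A_+$ with those of $A_-$, and the points of $B_+$ with those of $B_-$. Each pair without a landmark contributes a nonnegative amount to $\langle f^{\rm GSA},u_1\rangle$. At most $m$ pairs contain a landmark, and each contributes at least $-4/n$. Group $C$ contributes nothing. Therefore $\langle f^{\rm GSA},u_1\rangle\ge-4m/n$.

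Since $\langle f^*,u_1\rangle=-4ph$ and $ph\ge t$, we obtain $\mathcal E\ge4ph-o(t)>ph$, a contradiction. Thus
$$\mathcal E>ph=(t\sqrt p)^\gamma\asymp m^{-\gamma}.\qquad\square$$

### Part (c)

Take $x_i=(i/n)u_0+\nu_i$ and $\lambda=1/16$. Let
$$\beta=\langle f^*,u_0\rangle=\frac{16}{n^2}\sum_ii\,a_i,\qquad\text{so that}\qquad z_i=\frac{\beta i+16a_i}{n}.$$
If $\beta\ge2$, then $a_i=0$ for $i>n/2$, which gives $\beta\le2+4/n$. If $\beta\le2$, then $a_i=1$ for $i<n/2-8$, which gives $\beta\ge8(n/2-9)^2/n^2\ge2-72/n$. In all cases,
$$2-72/n\le\beta\le2+4/n.$$
Hence $|z_i-2i/n|\le88/n$ and $\omega(\tau)\le\tau+89/n$. This proves $\mathrm M(1,2,89/n)$.

Put $\chi=1/(m+1)$. By (17), $\|P^\perp u_0\|^2\ge\chi$, and this remains true for any subspace of the span of the landmarks. The components of $f^*$ and $f^{\rm GSA}$ orthogonal to $u_0$ have norm at most $16/\sqrt n$. For $n\ge4096m$,
$$\|f^{\rm LLA}-f^*\|\ge\|P^\perp f^*\|\ge\beta\sqrt\chi-\frac{16}{\sqrt n}\ge\frac1{\sqrt m}.$$

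Now let $n\ge4096m^2$, so that $16/\sqrt n\le\chi/2$. Put $\hat\beta=\langle f^{\rm GSA},u_0\rangle\ge0$, and suppose that $\hat\beta\le2+1/(2m)$. Every non-landmark then satisfies
$$\hat z_i=\frac in\langle f^{\rm GSA},Pu_0\rangle\le\frac in\Big((1-\chi)\hat\beta+\frac\chi2\Big)\le\frac in(2-\chi).$$
So $\hat a_i=1$ for every non-landmark with $i\le n(1/2+\chi/4)$. Summing over these indices,
$$\hat\beta\ge8\Big(\frac12+\frac\chi4\Big)^2-\frac{16(m+1)}n\ge2+2\chi-\frac{16(m+1)}n>2+\frac1{2m},$$
a contradiction. Therefore $\mathcal E\ge\hat\beta-\beta\ge\frac1{2m}-\frac4n\ge\frac1{3m}$. □
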